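# Optimal Robustness Certificates for Discrete Data in Polynomial Time: Sparsity-Aware Smoothing beyond the Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-aware randomized smoothing certifies a classifier from a single number, the probability $p$ of the top class under noise. The certificate is tight for the majority vote, but the majority vote is weak against additions. Decoding to a nearby confident input certifies more, at the price of searching about $d^r$ candidates for $r$ edits in dimension $d$. We give a prediction rule that attains the best certificate obtainable from $p$ and avoids this search. For fixed positive flip probabilities, it calls the base classifier $\mathrm{poly}(1/\Delta)$ times, where $\Delta$ is the amount by which $p$ exceeds the optimal threshold. The number of calls does not depend on $d$, and each call needs $O(d)$ additional work. Under the Exponential Time Hypothesis, finding a confident input is not possible in such time. The result extends to categorical data and to joint perturbations of edges and attributes. For deletion-only noise, we reach any fixed fraction of the optimal radius at polynomial cost.

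## 1. Introduction

A robustness certificate proves that a prediction survives every perturbation allowed by a threat model. For graphs and other sparse discrete data, the standard model-agnostic certificate is due to Bojchevski, Gasteiger and Günnemann (2020). They delete ones with probability $p_-$, create ones with probability $p_+$, and return the majority vote of a base classifier. Their main result computes the tight certificate for this vote at a cost independent of the dimension.

Additions remain a weak point. Preserving sparsity forces $p_+$ to be small, and then few additions can be certified. With $p_+=0$, $p_-=0.8$ and top-class probability $1-10^{-5}$, the certificate covers 48 deletions but only 3 additions. No increase in that probability buys a fourth. Later work changes the noise (Scholten et al., 2023), denoises and filters the samples (Lai et al., 2026), or extends the likelihood-ratio analysis to new mechanisms (Delattre et al., 2026; Saxena et al., 2026).

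We keep the noise, the base classifier and the certified statistic, and replace the vote. In principle one can search the neighborhood of the observed input for a point with a confident prediction. This is minimum distance decoding, whose use for robustness, and whose inefficiency, are discussed by Tramèr (2022). We show that its guarantee can be obtained efficiently. Our contributions are:

1. **Optimal certificates at polynomial cost.** For positive flip probabilities, our *branching vote* certifies everything that any rule can certify from the top-class probability. Its number of evaluations is polynomial in the inverse distance to the threshold and independent of the dimension (Propositions 3 and 5).
2. **Lower bounds.** The dependence on the radius is optimal up to a polynomial, and decoding cannot match the running time under the Exponential Time Hypothesis (Proposition 4).

The idea is to undo a random $\epsilon$-fraction of all possible edits and to adjust the noise elsewhere so that the average distribution stays the same. Such a guess contains the attacker's $r$ edits with probability $\epsilon^r$, in any dimension. We prove that it makes a wrong class look confident only with probability of order $\epsilon^{r+1}$. A branching process can detect this difference of one in the exponent.

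## 2. Background and Preliminaries

Let $x\in\{0,1\}^d$ and let $f$ be a deterministic or random base classifier. The noise $\phi$ independently turns each one into a zero with probability $p_-$ and each zero into a one with probability $p_+$. We assume $p_->0$ and $p_++p_-<1$. Write $P_x$ for the law of $\phi(x)$, and set $p_y(x)=\Pr(f(\phi(x))=y)$. Categorical data is treated in Section 5. All proofs are in Appendix A.

Suppose $p_y(x)\ge p$ and $\tilde x$ arises from $x$ by $r_a$ additions and $r_d$ deletions. Bojchevski et al. (2020), building on Lee et al. (2019), compute the smallest possible value $\rho_{r_a,r_d}(p)$ of $p_y(\tilde x)$. They certify the majority vote when

$$\rho_{r_a,r_d}(p)>1/2. \tag{1}$$

For $p_+=0$, this requires $p_-^{r_a}>1/2$ even if $p=1$.

## 3. Threat Model

The ball $\mathcal B_{r_a,r_d}(x)$ consists of the vectors reachable from $x$ by at most $r_a$ additions and $r_d$ deletions. Put $r=r_a+r_d\ge1$.

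A *rule* is a randomized algorithm that receives $\tilde x$, the budgets, a level $p$, and black-box access to $f$. It *certifies $(r_a,r_d)$ at level $p$* if, for all $f$, $x$ and $y$,

$$p_y(x)\ge p\ \text{ and }\ \tilde x\in\mathcal B_{r_a,r_d}(x)\quad\Longrightarrow\quad\Pr(\text{the rule returns }y\text{ on }\tilde x)\ge2/3 .$$

Repeating the rule $O(\log(1/\alpha))$ times raises $2/3$ to $1-\alpha$. The Monte Carlo majority vote is such a rule whenever (1) holds. The premise $p_y(x)\ge p$ is checked with the usual confidence bound (Cohen et al., 2019).

## 4. Optimal Sparsity-Aware Certificate

### 4.1. The Threshold

For independent $X\sim\mathrm{Bin}(r,1-p_-)$ and $X'\sim\mathrm{Bin}(r,p_+)$, define

$$\delta_r=\Pr(X<X')+\tfrac12\Pr(X=X'). \tag{2}$$

This number can be computed in $O(r)$ arithmetic operations. For $p_+=0$ it equals $p_-^r/2$.

**Proposition 1.** *Let $d\ge2r$. Some rule certifies $(r_a,r_d)$ at level $p$ if and only if $1-p<\delta_r$.*

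The proof is the classical two-point argument together with exhaustive decoding, and we claim no novelty for it. Our task is to reach this threshold efficiently.

### 4.2. Compensated Masks

Split the coordinates of $\tilde x$ into *blocks*: its ones, with budget $r_a$, and its zeros, with budget $r_d$. Discard any block with budget zero; its coordinates keep their usual noise. Call the remaining blocks $I_1,\dots,I_v$ and their budgets $r_1,\dots,r_v$.

For a coordinate $i$ in a block, let $Q_i$ be the noise law at $\tilde x_i$, and let $Q_i'$ be the noise law at the *alternative* value $1-\tilde x_i$. Choose $\Lambda\ge2$ with $Q_i'\le\Lambda Q_i$ for all such $i$. This is possible if $p_+>0$ or $r_d=0$, and the remaining case will be reduced to $r_d=0$. Put $\epsilon_0=1/(2\Lambda)$.

A *mask of rate* $\epsilon\le\epsilon_0$ on a block $I$ is a subset $W\subseteq I$ containing each coordinate independently with probability $\epsilon$. It defines the law

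$$\Phi_{\epsilon,W}=\bigotimes_{i\in W}Q_i'\ \otimes\bigotimes_{i\in I\setminus W}\frac{Q_i-\epsilon Q_i'}{1-\epsilon}. \tag{3}$$

The average of (3) over $W$ is the noise at $\tilde x$. Its average over masks containing the attacked coordinates is the noise at the clean input $x$. The next proposition states our central estimate for a single block. Here $\Phi_{\epsilon,W}$ includes the usual noise outside the block.

**Proposition 2.** *Let $p_+>0$, $r_d=0$ and $\gamma\in(0,1]$. Suppose $p_y(x)\ge1-e^{-\gamma}\delta_r$ and $\tilde x\in\mathcal B_{r,0}(x)$. For every $y'\ne y$ and every $\epsilon\le\epsilon_0$,*

$$\Pr_W\big[\Phi_{\epsilon,W}(f\ne y')\le e^{-\gamma/2}\delta_r\big]\le C^r\gamma^{-C}\epsilon^{r+1},$$

*where $C$ depends only on $p_+$ and $p_-$.*

### 4.3. The Branching Vote

Fix $\gamma\in(0,r]$ and put $\delta=e^{-\gamma}\delta_r$. We write $w_b$ for a mask on block $b$ together with its rate. A tuple $w=(w_1,\dots,w_v)$ defines a product law $\Phi_w$ on all coordinates. The integers $n_0,n_1$ are specified in (9).

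> **Algorithm 1.** $\mathrm{Test}_b(y;w_1,\dots,w_{b-1})$
>
> If $b=v+1$, estimate $\Phi_w(f\ne y)$ to within $\gamma\delta/10$, with success probability at least $2/3$. Accept if the estimate is at most $e^{3\gamma/8}\delta$, and reject otherwise.
>
> If $b\le v$:
> 1. Put $n_0$ independent masks of rate $\epsilon_0$ on $I_b$ in a queue.
> 2. Remove a mask $w_b$. It *passes* if $\mathrm{Test}_{b+1}(y;w_1,\dots,w_b)$ accepts in a majority of $O(r+\log n_1)$ runs.
> 3. If it passes, enqueue $2\cdot4^{r_b}$ children. Each child keeps every element of its parent independently with probability $1/4$, and has a quarter of its rate.
> 4. Accept once $n_1$ masks have passed. Otherwise, reject if the queue is empty, and return to step 2 if it is not.

The branching vote collects the labels of $\lceil6\Lambda^r\rceil$ samples of $\phi(\tilde x)$. It returns one for which $\mathrm{Test}_1$ accepts in a majority of $O(r\log\Lambda)$ runs. If there is none, it returns the most frequent label.

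**Proposition 3 (main result).**

*(a) Let $p_+>0$ and $\Delta=\delta_r-(1-p)>0$. The branching vote certifies $(r_a,r_d)$ at level $p$ with at most $\Delta^{-C}$ evaluations of $f$, where $C$ depends only on $p_+$ and $p_-$.*

*(b) Let $p_+=0$, $\eta\in(0,1]$ and $1-p\le e^{-\eta r}\delta_r$. Then $(r_a,r_d)$ can be certified at level $p$ with $(2/(\eta p_-))^{O(r)}$ evaluations, where the implied constant is absolute.*

*In both cases, the remaining work is $O(d)$ arithmetic and sampling operations per evaluation.*

**No certificate is lost.** By Proposition 1, condition (1) implies $1-p<\delta_r$. Every case certified by (1) is therefore covered, with a small enough $\eta$ in part (b).

**Additions cost the same as deletions.** The threshold depends only on $r_a+r_d$. As $p\to1$, the optimal radius is $(1+o(1))\ln\frac1{1-p}\,/D$, where

$$D=-2\ln\Big(\sqrt{p_+(1-p_-)}+\sqrt{p_-(1-p_+)}\Big).$$

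For $p_+>0$, the Chernoff–Stein lemma gives the radii of (1) by the same formula, with $D$ replaced by the Bernoulli divergence $\mathrm{kl}(1-p_-\Vert p_+)$ for additions and by $\mathrm{kl}(p_+\Vert1-p_-)$ for deletions. Both divergences exceed $D$ by Jensen's inequality. The gain factor for additions is unbounded as $p_+\to0$.

**Very sparse noise.** For $p_+=0$ and fixed $\eta$, part (b) certifies radius $\lfloor\ln\frac1{2(1-p)}/(D+\eta)\rfloor$ at cost polynomial in $1/(1-p)$, whereas the addition radius of (1) stays bounded. For $p_+>0$, the noise can be generated by deleting with probability $p_-/(1-p_+)$ and then switching on each bit with probability $p_+$. Absorbing the second step into $f$ lets us apply (b) to the first, with a cost bound that does not depend on $p_+$.

### 4.4. Lower Bounds

**Proposition 4.** *Fix $p_+,p_-$ and let $r_d=0$.*

*(a) A rule that certifies radius $r$ at level $1-\delta_r/2$ in all dimensions needs $e^{\Omega(r)}=\Delta^{-\Omega(1)}$ evaluations.*

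*(b) Let $p_+,p_-$ be rational. Suppose we are given $\tilde x$, $y$ and a polynomial-time program for the class probabilities of $f$. We are promised that $\tilde x\in\mathcal B_{r,0}(x)$ for some $x$ with $p_y(x)\ge1-\delta_r+\Delta$. Under the Exponential Time Hypothesis (ETH), no deterministic algorithm finds an $x'$ with $\tilde x\in\mathcal B_{r,0}(x')$ and $p_y(x')>1-\delta_r$ in time $\mathrm{poly}(d,1/\Delta)$.*

The branching vote escapes (b) because it identifies the label without producing a confident input.

## 5. General Certificate for Discrete Data

For $K$ categories, Bojchevski et al. (2020) change a zero with probability $p_+$ and a non-zero with probability $p_-$, choosing the new value uniformly. There are three edit types: additions, deletions, and changes between non-zero values. Their joint certificate splits binary data into groups, each with its own flip probabilities and two edit types.

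In both settings, type $b$ has a budget $r_b$ and a pair $\mathcal E_b$ consisting of the noise laws before and after one edit. This pair is unique up to relabeling. Let $\bar{\mathcal E}_b$ be the reversed pair. The *overlap* of two laws is $\mathrm{ov}(P,Q)=\sum_z\min\{P(z),Q(z)\}$. Put $r=\sum_br_b$ and

$$\delta_{\mathbf r}=\tfrac12\,\mathrm{ov}\Big(\bigotimes_b(\mathcal E_b\otimes\bar{\mathcal E}_b)^{\otimes r_b}\Big). \tag{4}$$

**Proposition 5.** *Consider either $K$ categories with $0<p_+\le p_-<1-1/K$, or a fixed number of binary groups, each with $p_+,p_->0$ and $p_++p_-<1$. If $1-p\ge\delta_{\mathbf r}$, no rule certifies the budgets $\mathbf r$ at level $p$ in all dimensions. If $\Delta=\delta_{\mathbf r}-(1-p)>0$, a branching vote certifies them with $\Delta^{-C}$ evaluations and $O(d\,\Delta^{-C})$ other operations. The constant $C$ depends only on the flip probabilities, $K$ and the number of groups.*

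For a graph neural network, take one group for the adjacency matrix and one for the binary attributes. Proposition 5 then gives the optimal joint certificate for node-level or graph-level predictions, without retraining.

## 6. Numerical Evaluation

**Certified radii.** Table 1 evaluates (1) and (2) at $p=1-10^{-5}$. One million unanimous samples support this level with 99% confidence.

*Table 1. Largest certified budgets.*

| $(p_+,p_-)$ | Majority vote, additions only | Majority vote, deletions only | Ours, $r_a+r_d$ |
|---|---|---|---|
| $(0.1,\ 0.1)$ | 4 | 4 | 9 |
| $(0.01,\ 0.6)$ | 8 | 21 | 26 |
| $(0.001,\ 0.4)$ | 2 | 11 | 12 |
| $(0,\ 0.8)$ | 3 | 48 | 48 |

**A variant with small constants.** The constants in Proposition 3 are too large to run the branching vote at these radii. For $p_+=0$, a single generation of masks already recovers part of the gain.

Choose $\epsilon,\epsilon'\in(0,1)$ with $(1-\epsilon)(1-\epsilon')=1-p_-$. A *committee* first deletes each one of $\tilde x$ with probability $\epsilon$. Each of its $M$ members then independently deletes the remaining ones with probability $\epsilon'$ and evaluates $f$. We draw $n$ committees and return the class with the most unanimous committees.

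**Proposition 6.** *Let $p_+=0$, $p_y(x)\ge p$ and $\tilde x\in\mathcal B_{r_a,r_d}(x)$. With $J\sim\mathrm{Bin}(r_a,1-\epsilon)$, put*

$$\delta'=(1-p)p_-^{-r_d},\qquad\mu_1=\epsilon^{r_a}(1-M\delta'),\qquad\mu_2=\delta'+\mathbb E\big(1-(\epsilon')^J\big)^M .$$

*If $\mu_1>\mu_2$, this rule returns $y$ except with probability at most $\exp(-n(\sqrt{\mu_1}-\sqrt{\mu_2})^2)$.*

In the last row of Table 1, take $\epsilon=0.6$, $\epsilon'=0.5$, $M=n=1000$ and $(r_a,r_d)=(9,0)$. Then $\mu_1>0.0099$ and $\mu_2<0.00013$. Thus $10^6$ evaluations triple the addition radius, with failure probability below $10^{-3}$.

## 7. Related Work

The closest results are the tight majority-vote certificates of Lee et al. (2019) and Bojchevski et al. (2020), and the inefficient decoding reduction of Tramèr (2022). Li et al. (2022) strengthen certificates for the majority vote by measuring a second probability. Partition-based defenses (Xia et al., 2024) vote over a different family of inputs. We are not aware of a published rule that reaches the threshold (2) in polynomial time.

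Several of our tools have established origins. The moment bound in Lemma 2 adapts the replacement proof of global hypercontractivity by Keevash et al. (2019). Passing to a maximal restriction is standard for spread set families (Alweiss et al., 2021). Replicating successful samples is multilevel splitting, or "go with the winners" (Aldous and Vazirani, 1994). Unanimity among masked copies is used against patch attacks by Xiang et al. (2022).

## 8. Conclusion

Sparsity-aware noise supports larger certified radii than its majority vote delivers. For positive flip probabilities, the whole difference can be recovered at polynomial cost, with a number of evaluations that does not depend on the input size.

## A. Proofs

We treat all settings together. There is a fixed number $v$ of edit types with positive budgets. Write $\mathcal E_b=(Q',Q)$, where $Q'$ is the law before the edit. From A.2 onward, we assume $Q'\le\Lambda Q$ for every type.

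For categorical data, fix an alternative value different from $\tilde x_i$ at each coordinate. Block $I_b$ consists of the coordinates where the edit from the alternative to $\tilde x_i$ has type $b$. Lemmas 2–4 hold for every choice of alternatives.

### A.1. Overlaps

Let $\omega$ be a Cauchy variable of scale $1/2$, so that $\mathbb Ee^{i\omega s}=e^{-|s|/2}$. Then $\min\{a,a'\}=\sqrt{aa'}\,\mathbb E(a/a')^{i\omega}$ for $a,a'>0$. Applying this to (4) gives

$$2\delta_{\mathbf r}=\mathbb E\prod_b|H_b(\omega)|^{2r_b},\qquad H_b(\omega)=\sum_{z:\,Q'(z)Q(z)>0}\sqrt{Q'(z)Q(z)}\,\Big(\frac{Q'(z)}{Q(z)}\Big)^{i\omega}. \tag{5}$$

We have $|H_b|\le H_b(0)<1$. Put $D=\min_b(-2\ln H_b(0))$, which agrees with Section 4 for binary data. Raising one budget by one multiplies $\delta_{\mathbf r}$ by at most $e^{-D}$. In particular, $\delta_{\mathbf r}\le e^{-Dr}/2$. For a single binary group, continuity of $H_b$ at zero also gives $\delta_r=e^{-Dr+o(r)}$. Finally, $Q'\le\Lambda Q$ implies $\min\{Q',Q\}\ge Q'/\Lambda$, and hence $2\delta_{\mathbf r}\ge\Lambda^{-2r}$.

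**Lemma 1.** *Suppose that, for each $b$, $\tilde x$ arises from $x$ by at most $r_b$ edits of type $b$, and from $x'$ by at most $r_b-t_b$ such edits, where $0\le t_b\le r_b$. Then*

$$\mathrm{ov}(P_x,P_{x'})\ge2\delta_{\mathbf r}\exp\Big(\sum_bG(t_b)\Big)$$

*holds with $G=0$. If all flip probabilities are positive, it also holds with $G(t)=D\lfloor t/(m+1)\rfloor$, for an integer $m$ depending only on the noise.*

*Proof.* For two pairs of laws, write $\mathcal F\preceq\mathcal E$ if one Markov kernel maps both laws of $\mathcal E$ to those of $\mathcal F$. This relation is preserved under products and implies $\mathrm{ov}(\mathcal F)\ge\mathrm{ov}(\mathcal E)$. We claim that

$$(P_x,P_{x'})\preceq\bigotimes_b\mathcal E_b^{\otimes r_b}\otimes\bar{\mathcal E}_b^{\otimes(r_b-t_b)}. \tag{6}$$

Coordinates with $x_i=x_i'$ contribute nothing. A coordinate edited from only one of $x,x'$ contributes one factor. This proves (6) for binary data.

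For categorical data, it remains to consider distinct $x_i,x_i',\tilde x_i$. Let $\phi_k$ be the noise law at value $k$.

- If $\tilde x_i\ne0$, swap this label with a non-zero one among $x_i,x_i'$. The pair $(\phi_{x_i},\phi_{x_i'})$ becomes the factor belonging to the other edit.
- If $\tilde x_i=0$, it suffices to show $(\phi_1,\phi_2)\preceq(\phi_1,\phi_0)$. By Blackwell (1953), this holds if every test for the first pair is matched, in both error probabilities, by a test for the second. The error curve of the first pair has the non-trivial vertices $(\frac{p_-}{K-1},p_-)$ and $(p_-,\frac{p_-}{K-1})$. For the second pair, the tests $z=0$ and $z\ne1$ have errors $(\frac{p_-}{K-1},p_+)$ and $(p_-,\frac{p_+}{K-1})$. These are no larger because $p_+\le p_-$.

This proves (6) and the case $G=0$.

With positive flip probabilities, $\mathcal E_b\preceq\bar{\mathcal E}_b^{\otimes m}$ for large $m$. To see this, take tests on $m$ samples whose errors $\alpha_0,\alpha_1$ tend to zero, and solve

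$$(1-\alpha_0)R_0+\alpha_0R_1=Q',\qquad\alpha_1R_0+(1-\alpha_1)R_1=Q.$$

The solutions have total mass one and converge to $Q'$ and $Q$, so they are eventually positive. The required kernel runs the test and then samples from $R_0$ or $R_1$.

Let $k_b=\lfloor t_b/(m+1)\rfloor$. Exchanging $mk_b$ copies of $\bar{\mathcal E}_b$ for $k_b$ copies of $\mathcal E_b$ shows that the right side of (6) is $\preceq\bigotimes_b(\mathcal E_b\otimes\bar{\mathcal E}_b)^{\otimes(r_b-k_b)}$. By (5), the overlap of this last pair is at least $2\delta_{\mathbf r}e^{D\sum_bk_b}$. $\square$

*Proof (Proposition 1 and the impossibility in Proposition 5).* Choose $x,x'$ that reach a common $\tilde x$ by using their full budgets on disjoint coordinates. Up to coordinates where they agree, their noise laws form the symmetric pair in (4). Let $f$ be the likelihood-ratio test between them, with ties broken by a fair coin. Both of its errors equal $\delta_{\mathbf r}$. If $1-p\ge\delta_{\mathbf r}$, a certifying rule would have to return two different labels on $\tilde x$, each with probability at least $2/3$.

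For binary data, $x$ and $x'$ differ in $r$ coordinates in each direction. The test compares the numbers of ones on these two sets, so (4) equals (2).

Conversely, suppose $1-p<\delta_{\mathbf r}$. For every $x'$ whose ball contains $\tilde x$ and every $y'\ne y$, Lemma 1 gives $1-p_{y'}(x')\ge2\delta_{\mathbf r}-(1-p)>1-p$. Maximizing accurate estimates of $p_{y'}(x')$ over all such $x'$ and all classes therefore returns $y$. $\square$

### A.2. Spread Families of Masks

Let $W$ be a mask of rate $\epsilon\le\epsilon_0$ on a set $O$ of coordinates. Define

$$\xi_i=\frac{\mathbf 1[i\in W]-\epsilon}{1-\epsilon},\qquad\xi_T=\prod_{i\in T}\xi_i .$$

Then $|\xi_i|\le1$, $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2=\bar\epsilon:=\epsilon/(1-\epsilon)\le2\epsilon$. The $i$-th factor of (3) is $Q_i+\xi_i(Q_i'-Q_i)$.

For the indicator $g$ of a family of masks, put

$$\hat g_T=\mathbb E[g\,\xi_T],\qquad N(g)^2=\sum_{T\subseteq O}\Lambda^{|T|}\hat g_T^2 .$$

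Since $\Lambda\bar\epsilon\le1$, Parseval's identity gives

$$\mathbb Eg\le N(g)\le\sqrt{\mathbb Eg}\le1. \tag{7}$$

For $V\subseteq O$, define the restriction $g_V(W)=g(W\cup V)$ on subsets of $O\setminus V$. The next lemma says that if no restriction increases $N$ too much, then conditioning on the family hardly changes the noise.

**Lemma 2.** *Let $\kappa\le1/(8\Lambda)$, $\epsilon\le\kappa^8$ and $j\ge1$. Suppose that $N(g)\ge\epsilon^j$ and that $N(g_V)\le(\kappa^8/\epsilon)^{|V|}N(g)$ for all $V$. Then $R=\mathbb E[g\,\Phi_{\epsilon,W}]/\mathbb Eg$ and $Q=\bigotimes_{i\in O}Q_i$ satisfy*

$$\mathrm{ov}(R,Q)\ge e^{-8j\sqrt\kappa}.$$

*Proof.* Write $N=N(g)$ and $\ell=\ln(1/\epsilon)$. Choose an even integer $q\ge4$ with $\ell/(4\kappa)\le q\le\ell/(2\kappa)$. Since $\ell\le2\epsilon^{-1/4}$, we have $4q\sqrt\epsilon\le4\kappa\le1/(2\Lambda)$.

*Step 1: one coordinate.* For a uniform sign $\zeta$ and real $a,c$,

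$$\mathbb E(a+c\xi_i)^q\le\mathbb E(a+2\epsilon^{1/4}c\zeta)^q+(2c/\kappa)^q. \tag{8}$$

If $|c|\ge\kappa|a|$, the last term suffices. Otherwise, scale to $a=1$. Using $e^s\le1+s+s^2e^{|s|}/2$ and $e^{q\kappa}\le\epsilon^{-1/2}$, we get

$$\mathbb E(1+c\xi_i)^q\le\mathbb Ee^{qc\xi_i}\le1+q^2\sqrt\epsilon\,c^2\le1+\binom q2\,4\sqrt\epsilon\,c^2 .$$

This is at most the first term on the right of (8).

*Step 2: all coordinates.* Bonami's inequality states that $\|\sum_Tc_T\zeta_T\|_q^2\le\sum_T(q-1)^{|T|}c_T^2$ for independent uniform signs. Let $F=\sum_T\Lambda^{|T|}\hat g_T\xi_T$. Apply (8) to each coordinate in turn, with the other variables held fixed. Index the resulting terms by the set $U$ of coordinates at which the last term of (8) was chosen. Bonami's inequality then yields

$$\mathbb EF^q\le\sum_U(2/\kappa)^{q|U|}X_U^{q/2},\qquad X_U=\sum_{T\supseteq U}(2\Lambda)^{-|T\setminus U|}\Lambda^{2|T|}\hat g_T^2 .$$

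Multiplying a function by $\xi_i$ and averaging over coordinate $i$ gives $\bar\epsilon$ times the difference between its restriction to $i\in W$ and its average over that coordinate. Hence, for $T$ disjoint from $U$,

$$\hat g_{U\cup T}=\bar\epsilon^{|U|}\sum_{V\subseteq U}(-1)^{|U\setminus V|}\,\widehat{(g_V)}_T .$$

The triangle inequality and the hypothesis give

$$\sqrt{X_U}\le\big(\Lambda\bar\epsilon\,(1+\kappa^8/\epsilon)\big)^{|U|}N\le(4\Lambda\kappa^8)^{|U|}N .$$

Since $q\le2(q-2)$, we also have $(2/\kappa)^q(4\Lambda\kappa^8)^{q-2}\le(16\Lambda\kappa^6)^{q-2}\le1/(2\Lambda)$. Therefore

$$\mathbb EF^q\le N^{q-2}\sum_U(2\Lambda)^{-|U|}X_U=N^q .$$

Hölder's inequality now gives $N^2=\mathbb E[gF]\le(\mathbb Eg)^{1-1/q}N$. Together with (7),

$$(N/\mathbb Eg)^2\le(\mathbb Eg)^{-2/q}\le N^{-4/q}\le e^{16\kappa j}.$$

*Step 3: the overlap.* Under $Q$, the variables $\psi_i=Q_i'/Q_i-1$ are independent and centered, with variance at most $\Lambda$. The density $L=R/Q$ equals $\sum_T\hat g_T\psi_T/\mathbb Eg$. Thus $\chi^2:=\mathbb E_Q(L-1)^2$ satisfies $1+\chi^2\le e^s$, where $s=16\kappa j$. By Jensen's inequality,

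$$\mathrm{ov}(R,Q)=\mathbb E_R\frac1{\max\{1,L\}}\ge\frac1{1+\mathbb E_Q[L(L-1)_+]}\ge\frac1{1+\chi^2+\chi}\ge e^{-s-\sqrt s}.$$

The last step uses $\chi^2\le se^s$. Finally, $s+\sqrt s\le8j\sqrt\kappa$ because $\kappa\le1/16$ and $j\ge1$. $\square$

### A.3. Few Masks Support a Wrong Class

Fix $x$ whose ball contains $\tilde x$, and suppose $1-p_y(x)\le\delta=e^{-\gamma}\delta_{\mathbf r}$. Let $G$ be either function from Lemma 1. For $1\le j\le r+1$, define

$$a_j=\frac{\gamma}{2v}+G(j-1),\qquad\kappa_j=\min\Big\{\frac1{8\Lambda},\Big(\frac{a_j}{17r}\Big)^2\Big\},\qquad A=2^r\prod_{j=1}^{r+1}\kappa_j^{-8}.$$

Both sequences are nondecreasing. The next lemma shows that a sufficiently likely family of masks imitates the noise at an admissible input $x'$. The imitation may be rougher when $x'$ leaves budget unused, since Lemma 1 repays that loss. This trade is what keeps $A$ singly exponential in $r$.

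**Lemma 3.** *Restrict all laws to a block $I_b$. Let $\mathcal W$ be a family of masks of rate $\epsilon\le\epsilon_0$ with probability greater than $A\epsilon^{r_b+1}$. Then there exist*

- *an integer $1\le j\le r_b+1$ and a vector $x'$ obtained from $\tilde x$ by substituting $r_b+1-j$ alternatives,*
- *a probability distribution $\nu$ on $\mathcal W$, and*
- *functions $u_W\ge0$ of the sample that depend only on coordinates where $x$ and $x'$ agree,*

*such that*

$$\nu(W)\,\Phi_{\epsilon,W}\ge u_WP_{x'},\qquad\sum_Wu_W\le1,\qquad\sum_W\mathbb E_{P_x}u_W\ge e^{-a_j}.$$

*Proof.* Put $k=r_b+1$ and $\beta_j=\prod_{i=1}^j(\epsilon/\kappa_i^8)$. Let $S\subseteq I_b$ be the set where $x\ne\tilde x$, so $|S|\le r$.

There is a set $S'\subseteq S$ with $|S'|<k$ and

$$\Pr(W\in\mathcal W\mid W\cap S=S')>\beta_{k-|S'|}.$$

Otherwise, every such conditional probability would be at most $\beta_k\epsilon^{-|S'|}$, a bound that is trivial for $|S'|\ge k$. Summing over $S'$ would give $\Pr(\mathcal W)\le2^r\beta_k\le A\epsilon^k$, a contradiction.

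Let $g'$ be the indicator of $\mathcal W$ after fixing $W\cap S=S'$. Choose a largest set $U\subseteq I_b\setminus S$ such that

$$j:=k-|S'|-|U|\ge1\qquad\text{and}\qquad N(g'_U)>\beta_j .$$

The empty set qualifies by (7). Put $g=g'_U$ and $O=I_b\setminus(S\cup U)$.

We check the hypotheses of Lemma 2 with $\kappa=\kappa_j$. First, $N(g)>\beta_j\ge\epsilon^j$. Next, $\beta_j<1$ and monotonicity imply $\epsilon<\kappa_j^8$. For $0<|V|<j$, maximality gives $N(g_V)\le\beta_{j-|V|}$, and for $|V|\ge j$ we have $N(g_V)\le1$. Both bounds are at most $(\kappa_j^8/\epsilon)^{|V|}\beta_j$. So Lemma 2 applies. Let $R$ and $Q$ be its two laws on $O$.

Let $x'$ use the alternatives on $S'\cup U$. Let $\nu$ be the mask distribution conditioned on $W\in\mathcal W$, $W\cap S=S'$ and $W\supseteq U$. For these masks, the factor of $\Phi_{\epsilon,W}$ on $S\cup U$ is at least $(1-\epsilon\Lambda)^r$ times that of $P_{x'}$. Write $\Phi^O_{\epsilon,W}$ for the factor on $O$ and, with $0/0=0$, set

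$$u_W(z)=(1-\epsilon\Lambda)^r\,\frac{\nu(W)\,\Phi^O_{\epsilon,W}(z_O)}{\max\{Q(z_O),R(z_O)\}} .$$

The first two inequalities follow because $P_{x'}$ has factor $Q$ on $O$ and $\sum_W\nu(W)\Phi^O_{\epsilon,W}=R$. For the third, $j\le2r$ gives

$$\sum_W\mathbb E_{P_x}u_W=(1-\epsilon\Lambda)^r\,\mathrm{ov}(R,Q)\ge e^{-(r+8j)\sqrt{\kappa_j}}\ge e^{-17r\sqrt{\kappa_j}}\ge e^{-a_j}.\qquad\square$$

Put $\tau=e^{-\gamma/2}\delta_{\mathbf r}$. Call a full tuple $w$ *plausible* for a class $y'$ if $\Phi_w(f\ne y')\le\tau$. Recursively, call $(w_1,\dots,w_{b-1})$ plausible if, for some rate $\epsilon\le\epsilon_0$, the masks on $I_b$ that extend it to a plausible tuple have probability greater than $A\epsilon^{r_b+1}$.

**Lemma 4.** *The empty tuple is not plausible for any $y'\ne y$.*

*Proof.* Suppose it is. Apply Lemma 3 to its plausible extensions, then to the plausible extensions of each of those, and so on through the blocks. Along each resulting tuple $w$, multiply the weights and the functions, and concatenate the vectors. Use $\tilde x$ outside the blocks.

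This gives a distribution $\nu$ on plausible full tuples, vectors $x^w$, and functions $u_w=\prod_bu_{w_b}$ with $\nu(w)\Phi_w\ge u_wP_{x^w}$ and $\sum_wu_w\le1$. The integer $j_b$ obtained in block $b$ depends only on $w_1,\dots,w_{b-1}$.

Let $h(z)=\Pr(f(z)=y)$. Then $\mathbb E_{P_x}(1-h)\le\delta$, and $\mathbb E_{\Phi_w}h\le\tau$ for plausible $w$. Hence

$$\delta+\tau\ge\sum_{w,z}u_w(z)\big[P_x(z)(1-h(z))+P_{x^w}(z)h(z)\big]\ge\sum_w(\mathbb E_{P_x}u_w)\,\mathrm{ov}(P_x,P_{x^w}).$$

The last step uses that $u_w$ depends only on coordinates where $x=x^w$. By Lemma 1 and independence of the blocks, the right side is at least

$$2\delta_{\mathbf r}\sum_w\prod_be^{G(j_b-1)}\,\mathbb E_{P_x}u_{w_b}.$$

Sum over $w_v$, then over $w_{v-1}$, and so on. Each sum contributes at least $e^{G(j_b-1)-a_{j_b}}=e^{-\gamma/(2v)}$. Thus $\delta+\tau\ge2\tau$, contradicting $\delta<\tau$. $\square$

**Size of $A$.** With $G=0$, we have $A=(\Lambda r/\gamma)^{O(r)}$. Now take the second choice of $G$ and $\gamma\le1$. For $j\ge m+2$ we have $a_j\ge Dj/(2m+2)$, so $\kappa_j^{-1}\le(C'r/j)^2$ for a constant $C'\ge2$. Moreover, $\prod_{j=1}^{r+1}(C'r/j)\le(C'e)^{r+1}$. The first $m+1$ indices contribute at most $(C'r/\gamma)^{16(m+1)}$. Therefore $A\le C^r\gamma^{-C}$.

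*Proof (Proposition 2).* This is Lemma 4 for $v=1$, with the last bound on $A$. $\square$

### A.4. Correctness and Cost of the Branching Vote

Set

$$\theta=1-e^{-\gamma/(4v)},\qquad n_0=\lceil6\,\epsilon_0^{-r}/\theta\rceil,\qquad n_1=\lceil20\,n_0A\rceil. \tag{9}$$

Say that the alternatives *match* $x$ if they equal $x_i$ wherever $x_i\ne\tilde x_i$. This is automatic for binary data. In that case, call $(w_1,\dots,w_b)$ *good* if $\Pr(f\ne y)\le e^{b\gamma/(4v)}\delta$ when the first $b$ blocks follow their masks and all other coordinates follow $\phi(x)$. The empty tuple is good.

**Lemma 5.** *With probability at least $2/3$, $\mathrm{Test}_b$ rejects a tuple that is not plausible for the tested class. If the alternatives match $x$, then with probability at least $2/3$ it accepts a good tuple for class $y$.*

*Proof.* We use downward induction on $b$. For $b=v+1$, the estimate separates errors at most $e^{\gamma/4}\delta$ from errors above $\tau=e^{\gamma/2}\delta$.

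Let $b\le v$. At most $n_0+2\cdot4^rn_1$ masks are examined. By induction and repetition, except with probability $1/10$, every examined good extension passes when $y$ is tested, and every examined implausible extension fails. For the analysis, sample in advance the infinite forest in which every mask has children. A node in generation $n$ is a mask of rate $\epsilon_n=\epsilon_04^{-n}$.

*Rejection.* If the given tuple is not plausible, the expected number of plausible extensions in the whole forest is at most

$$n_0\sum_{n\ge0}(2\cdot4^{r_b})^n\,A\,(\epsilon_04^{-n})^{r_b+1}\le2n_0A .$$

By Markov's inequality, there are at least $n_1$ of them with probability at most $1/10$. The test therefore rejects with probability at least $4/5$.

*Acceptance.* Suppose the tuple is good. Let $S$ be the set of attacked coordinates in $I_b$, so $|S|\le r_b$. A root contains $S$ with probability at least $\epsilon_0^r$. Its descendants that contain $S$ form a Galton–Watson process with binomial offspring of mean at least two. The offspring generating function at $1/2$ is at most $e^{-1}<1/2$. So this process survives forever with probability at least $1/2$.

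On survival, choose an infinite ray $W_0\supseteq W_1\supseteq\cdots\supseteq S$ using only the random choices for coordinates in $S$. The choices outside $S$ keep their original distribution. Let $Y_n$ be the error probability in the definition of goodness for the extension by $W_n$.

For $i\notin S$, the variable $\xi_i=1-\mathbf 1[i\notin W_n]/(1-\epsilon_n)$ is a martingale as $n$ decreases. These martingales are independent, and $Y_n$ is a fixed multilinear function of them. Hence $Y_n,Y_{n-1},\dots,Y_0$ is a nonnegative martingale. Its mean is the error when block $b$ follows $\phi(x)$, which is at most $e^{(b-1)\gamma/(4v)}\delta$. By Doob's maximal inequality and $n\to\infty$, the whole ray is good with probability at least $\theta$.

Some root therefore has an infinite good ray, except with probability $\exp(-n_0\epsilon_0^r\theta/2)\le e^{-3}$. If it does and all examined good masks pass, the queue never empties and the test accepts. The total failure probability is at most $e^{-3}+1/10<1/3$. $\square$

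*Proof (Proposition 3).* Since $P_x\le\Lambda^rP_{\tilde x}$ and $p_y(x)>1/2$, the candidate list contains $y$ except with probability $e^{-3}$. By Lemmas 4 and 5 and repetition, $y$ is accepted and all other candidates are rejected, except with probability $1/10$.

Each call at the last level uses $O(1+(\gamma\delta)^{-2})$ samples by Hoeffding's inequality, and $\delta\ge e^{-r}\Lambda^{-2r}/2$. The recursion has fixed depth. By (9), the total number of evaluations is therefore

$$\big(A\,\Lambda^r(1+1/\gamma)\big)^{O(1)}. \tag{10}$$

Drawing a sample or a mask takes $O(d)$ operations, and a mask need only be drawn when it leaves the queue.

(a) Take $\gamma=\Delta/\delta_r\in[\Delta,1]$. Then $1-p=(1-\gamma)\delta_r\le e^{-\gamma}\delta_r$. With the second choice of $G$, the bound (10) is at most $C^r\gamma^{-C}$ for a larger constant $C$. This is $\Delta^{-O(1)}$ because $\Delta\le e^{-Dr}/2$.

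(b) Let $x^\circ$ be the coordinatewise minimum of $x$ and $\tilde x$. Then $P_x\ge p_-^{r_d}P_{x^\circ}$, so

$$1-p_y(x^\circ)\le\tfrac12e^{-\eta r}p_-^{r_a},\qquad\tilde x\in\mathcal B_{r_a,0}(x^\circ).$$

If $r_a=0$, a majority vote with $O(\eta^{-2})$ samples suffices. Otherwise, run the branching vote for budgets $(r_a,0)$ with $\Lambda=2/p_-$, $\gamma=\eta r_a$ and $G=0$. Then (10) is $(2/(\eta p_-))^{O(r_a)}$. $\square$

*Proof (Proposition 5).* The impossibility was shown in A.1. For binary groups, the proof of Proposition 3(a) applies unchanged.

For categorical data, draw $3(K-1)^r$ independent uniform choices of alternatives. One of them matches $x$, except with probability $e^{-3}$. Accept a candidate if the amplified test accepts it for some choice. Lemma 4 excludes wrong classes for every choice, so $O(r\log(K\Lambda))$ repetitions suffice for a union bound. The extra factor in the cost is $e^{O(r)}=\Delta^{-O(1)}$. $\square$

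### A.5. Lower Bounds and Committees

*Proof (Proposition 4).* In both parts, $\tilde x$ is the all-ones vector and $x^S$ is the vector whose zero set is $S$.

(a) Since $\mathrm{kl}(1-p_-\Vert p_+)>D$, we can fix $p_+<t<t'<1-p_-$ with $\mathrm{kl}(t\Vert p_+)>D$. For an $r$-set $S$, let $f_S(z)=2$ if $z$ has at most $tr$ ones in $S$ and at least $t'd$ ones in total. Let $f_S(z)=1$ otherwise. By Chernoff's bound,

$$1-p_2(x^S)\le e^{-r\,\mathrm{kl}(t\Vert p_+)}+o(1)\qquad(d\to\infty).$$

This is below $\delta_r/2$ for large $r$ and then large $d$. So the rule must return 2 for every $f_S$, and it must return 1 for the constant classifier $f\equiv1$.

For fixed $z$ and uniformly random $S$, Hoeffding's inequality for sampling without replacement gives $\Pr(f_S(z)=2)\le e^{-2(t'-t)^2r}$. Run the rule on $f_S$ and on $f\equiv1$ with the same randomness. With $n$ evaluations, the runs differ with probability at most $ne^{-2(t'-t)^2r}$. This must be at least $1/3$.

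(b) Under ETH, finding an $r$-clique in a graph on $r^2$ vertices is impossible in time $2^{o(r\log r)}$ (Lokshtanov et al., 2018). Given such a graph with edge set $E$, put $d=r^2$, $c=1-p_+-p_-$, $\gamma=c^2/r^4$ and $\psi_i=(1-p_--z_i)/c$. Define a two-class random classifier by

$$\Pr(f(z)\ne y)=\delta_r\Big(1+\gamma\Big(\binom r2-1-\sum_{\{i,j\}\in E}\psi_i\psi_j\Big)\Big)\in[0,2\delta_r].$$

Under $P_{x^S}$, the $\psi_i$ are independent with means $\mathbf 1[i\in S]$. For $|S|\le r$, the error is therefore $(1-\gamma)\delta_r$ if $S$ is an $r$-clique, and at least $\delta_r$ otherwise. Since $\Delta=\gamma\delta_r=2^{-O(r)}$, the hypothetical algorithm would find a clique, whenever one exists, in time $2^{O(r)}$. $\square$

*Proof (Proposition 6).* With $x^\circ$ as above, $1-p_y(x^\circ)\le\delta'$. Let $S$ be the set of added ones.

The shared step deletes all of $S$ with probability at least $\epsilon^{r_a}$. Conditional on this, each member's sample has law $P_{x^\circ}$. By a union bound, a committee is unanimous for $y$ with probability at least $\mu_1$.

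The probability that every member retains some element of $S$ is at most $\mathbb E(1-(\epsilon')^J)^M$. Otherwise, consider the first member that retains none. Its index depends only on the choices made on $S$, so its sample has law $P_{x^\circ}$. A committee is therefore unanimous for some wrong class with probability at most $\mu_2$.

Give a committee the score $Z=1$ if it is unanimous for $y$, $Z=-1$ if it is unanimous for another class, and $Z=0$ otherwise. With $e^s=\sqrt{\mu_1/\mu_2}$, we get $\mathbb Ee^{-sZ}\le1-(\sqrt{\mu_1}-\sqrt{\mu_2})^2$. The rule can fail only if the $n$ scores sum to at most zero, and Markov's inequality gives the stated bound. $\square$

## B. Limitations

Our optimality statement concerns certificates based on the top-class probability alone. Certificates that also use the runner-up probability, such as the multi-class variant of Bojchevski et al. (2020), fall outside it.

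The budgets and the level $p$ must be fixed before prediction, and on inputs that are not certified our rule may disagree with the majority vote. Prediction costs $e^{\Theta(r)}$ evaluations at a constant relative gap, and our constants are far from practical. We have not run experiments on trained networks.

For $p_+=0$, coming within a constant factor of $\delta_r$ costs $r^{O(r)}$ evaluations with our method. Whether polynomial time suffices in that case remains open.
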